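# HEADS VERSUS STALKS: A SHARP LOGARITHMIC LAW FOR THE SEPARATING POWER OF LINEAR SHEAF DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diagonal sheaf acts as a bank of scalar heads, whereas a general sheaf couples all of its stalk coordinates. We determine how many heads recover the separating power of general sheaves when propagation is linear, arithmetic is exact, and one bank is reused in every layer. Consider two directed graphs with at most $n$ nodes, with restriction maps chosen freely for each arc type. Suppose a linear sheaf network of depth $\ell$ separates them, using any stalk dimension and a new sheaf in each layer. We prove that a network of no greater depth then separates them by reusing $\min\{\ell,\lfloor 2\log_2 n\rfloor+1\}$ random heads, each with its own charge. This number is optimal up to an additive constant. For one reused sheaf with full restriction maps, the optimal stalk dimension is $\Theta(\sqrt{\min\{\ell,\log n\}})$. The upper bounds follow from a sharp theorem on products drawn from an analytic family of matrices. The same theorem shows that polarizing the invariants of $\lfloor 2\log_2 n\rfloor+1$ complex $n\times n$ matrices gives separating invariants for any number of matrices, whereas Weyl's theorem uses $n^2$.

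## 1 INTRODUCTION AND PREVIOUS WORKS

Sheaf neural networks propagate vector-valued signals through learned restriction maps (Hansen & Gebhart, 2020; Bodnar et al., 2022), on graphs and on directed hypergraphs (Mule et al., 2026). Matrix-valued interactions are their defining feature. Yet diagonal maps can perform best in experiments (Duta et al., 2023), and searching over sheaf designs may bring little benefit (Fiorini et al., 2026).

The SheaFormer paper (Anonymous, 2026) makes the comparison precise. A sheaf operator with stalk dimension $d$ consists of $d^2$ node operators. A diagonal sheaf retains $d$ of them, which occupy the places of attention heads. That architecture also shares its restriction parameters across layers. This raises a question: how large must one shared bank of heads be before further heads, non-diagonal maps and layer-specific sheaves reveal nothing more about the graph?

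We answer this question for linear propagation. Direct simulation gives bounds that grow linearly with the depth or with the number of arc types. The multi-charge encodings of Huang et al. (2025) likewise use a number of charges proportional to the walk length. We show that the requirement stops growing at about $2\log_2 n$ heads.

The closest mathematical work concerns invariants and branching programs. Rattan & Seppelt (2023) compare families of graph matrices through simultaneous similarity. Weyl's polarization theorem reduces invariants of arbitrarily many $n\times n$ matrices to those of $n^2$ matrices (Weyl, 1939). Its versions for separating invariants also use a number of copies governed by the dimension of the representation (Domokos, 2007; Draisma et al., 2008). Forbes & Shpilka (2013) connected matrix invariants with read-once branching programs. For these and related models, rank concentration gives polylogarithmic bounds on monomial support after a shift (Agrawal et al., 2013; Forbes et al., 2014), and lower bounds are known for multiples of certain polynomials (Forbes et al., 2016). We use the rank method of Nisan (1991). Our new ingredient is a construction of large triangular submatrices from permutation symmetry alone. The lower bounds use the classical Jordan–Wigner matrices.

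Our contributions are the following.

1. For an analytic family of $N\times N$ matrices with connected parameter space, a shortest product with a nonzero prescribed coefficient can be formed from at most $\log_2 N$ distinct factors. The bound is exact (Theorem 1).
2. In linear networks on directed hypergraphs, logarithmically many shared heads exhaust any analytic family of heads (Theorem 2). On directed graphs, heads with free coefficients and charges match all sheaves that read the same arc types (Theorem 3).
3. For graphs with arc features, the number of heads is optimal up to an additive constant. Full restriction maps reduce the necessary stalk dimension to the order of its square root (Theorem 4 and Corollary 4).

## 2 PRELIMINARIES

**Sheaf operators.** We call the tail and head nodes of a hyperedge its *sources* and *targets*. A sheaf assigns a real $d\times d$ matrix $F_{i\triangleleft e}$ to each incidence and has a charge $q\in\mathbb R$. Put $\omega=e^{2\pi\mathbf i q}$. The block $B_{ei}$ equals $|e|^{-1/2}\bar\omega F_{i\triangleleft e}$ for a source, $|e|^{-1/2}F_{i\triangleleft e}$ for a target, and zero otherwise. Following Mule et al. (2026), set

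$$Q=B^*B,\qquad L=D-Q,\qquad D=\bigoplus_i\sum_{e\ni i}F_{i\triangleleft e}^\top F_{i\triangleleft e}.$$

The *normalized operator* is $(D+\varepsilon I)^{-1/2}Q(D+\varepsilon I)^{-1/2}$, where $\varepsilon=0$ is allowed if $D\succ0$. Fixing two stalk coordinates $p,s$ gives a *stream block* $Q^{ps}\in\mathbb C^{n\times n}$. A *head* is the operator of a sheaf with $d=1$, and a *bank* is a direct sum of heads. Unlike SheaFormer, we allow different heads to have different charges.

**Typed graphs.** A *typed graph* is a loopless directed graph whose arcs have types in a finite set. The type represents everything that the restriction generator reads. A *typed sheaf* assigns a source map $F_a^+$ and a target map $F_a^-$ to each type $a$. Let $A_a$ be the adjacency matrix of type $a$, and let $\Delta_a^+,\Delta_a^-$ be its diagonal out-degree and in-degree matrices. Then

$$
\begin{aligned}
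2Q^{ps}=\sum_a\big[&(F_a^{+\top}F_a^+)_{ps}\,\Delta_a^+ +(F_a^{-\top}F_a^-)_{ps}\,\Delta_a^-\\
&+\omega(F_a^{+\top}F_a^-)_{ps}\,A_a+\bar\omega(F_a^{-\top}F_a^+)_{ps}\,A_a^\top\big].
\end{aligned}\tag{1}
$$

We write $E_1,E_2,\dots$ for the list of all matrices $\Delta_a^\pm,A_a,A_a^\top$. Every stream block of $Q$ or $L$ is a linear combination of this list, with coefficients independent of the graph.

**Linear networks.** A *linear network* of depth $\ell$ has transfer operator

$$T=\Omega_\ell(I\otimes W_\ell)\cdots\Omega_1(I\otimes W_1),\tag{2}$$

where each $\Omega_t$ is a sheaf operator and $W_t$ mixes stalk coordinates. Depth zero means $T=I$. Channel maps only take linear combinations of outputs, so we omit them. Stalk dimensions may vary between layers, and residual connections are allowed. In all cases, each $T^{ps}$ is a noncommutative polynomial of degree at most $\ell$ in the stream blocks of the layers. The network is *tied* if all $\Omega_t$ coincide. The $W_t$ may still differ.

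**Readouts and separation.** A *readout* is a matrix $R$, applied as $X\mapsto\operatorname{tr}(RX)$. The choice $R=I$ is the *trace readout*. The rank-one choice $R=xy^\top$ gives $y^\top Xx$, which covers a node output or a pooled output for an input signal $x$. A network *separates* $(G,R)$ and $(G',R')$ if

$$\operatorname{tr}\big(RT^{ps}(G)\big)\ne\operatorname{tr}\big(R'T^{ps}(G')\big)\quad\text{for some }p,s.$$

"Almost every" refers to Lebesgue measure.

## 3 PRODUCTS WITH FEW DISTINCT FACTORS

Stalk mixing lets a tied network apply its heads in any order. We therefore need to know how many distinct factors a separating product must contain. The proofs of all results are collected in Appendix A.

**Symmetric sets of words.** Independently chosen heads are interchangeable. This symmetry alone forces an exponential structure.

**Lemma 1.** *Let $\mathcal W$ be a nonempty set of words of one common length over an alphabet of $k$ letters. Suppose that $\mathcal W$ is invariant under permutations of the alphabet and that each of its words contains every letter. Then there are pairs of words $(x_i,y_i)$, $1\le i\le2^k$, such that $x_iy_i\in\mathcal W$ for every $i$, and $x_iy_j\notin\mathcal W$ whenever $i<j$.*

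**Theorem 1.** *Let $\Theta$ be a connected open subset of a real vector space of finite dimension. Let $M:\Theta\to\mathbb C^{N\times N}$ be real-analytic, and let $u,v\in\mathbb C^N$. Suppose that*

$$f_t(\theta_1,\dots,\theta_t)=u^\top M(\theta_1)\cdots M(\theta_t)v$$

*is not identically zero for some $t\ge0$, and let $\lambda$ be the least such $t$. Then there are $k\le\min\{\lambda,\lfloor\log_2N\rfloor\}$ and a word $w\in[k]^\lambda$ such that*

$$f_\lambda(\theta_{w_1},\dots,\theta_{w_\lambda})\ne0\quad\text{for almost every }(\theta_1,\dots,\theta_k)\in\Theta^k.$$

Exterior multiplication by $\theta\in\mathbb R^k$ attains the bound: here $N=2^k$ and $f_k$ can be taken to be the determinant. Connectedness is necessary, since an automaton with $k+1$ states can accept a single word of $k$ distinct letters. The few factors need not generate the algebra of the whole family. For example, $N-1$ matrices of the form $e_1z^\top+ze_1^\top$ are needed to generate $\mathbb C^{N\times N}$.

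**Two algebraic consequences.** The conjugation invariants of a tuple of complex matrices are generated by traces of words (Procesi, 1976). Polarization amounts to evaluating invariants of a short tuple on linear combinations of a longer one.

**Corollary 1.** *Let $K=\lfloor2\log_2n\rfloor+1$. If two $m$-tuples of complex $n\times n$ matrices are separated by a conjugation invariant, then so are the two $K$-tuples obtained from almost every choice of $K$ linear combinations. When $n\ge2$ is a power of two, $K$ cannot be reduced.*

A *column-by-column branching program* is a layered acyclic graph whose edges in layer $t$ carry polynomials in column $t$ of a matrix of variables. It computes the sum, over paths from its initial node to its final node, of the products of the labels.

**Corollary 2.** *Over $\mathbb C$, a column-by-column branching program computing any nonzero element of the ideal of $k\times k$ minors has at least $2^k$ nodes.*

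In this model, Nisan's exact bound for the determinant thus holds throughout the ideal. Andrews & Forbes (2022) prove hardness of determinantal ideals for other circuit classes.

## 4 A LOGARITHMIC BANK MATCHES GENERAL SHEAVES

**Saturation of a head generator.** An *analytic family of heads* assigns a node operator to each of two hypergraphs, depending real-analytically on a parameter in a connected open set. SheaFormer's bilinear generator, evaluated on fixed node features, is an example, with the charge either fixed or variable. Normalization preserves analyticity if $\varepsilon>0$, and on regions of positive degrees if $\varepsilon=0$. Softmax attention on fixed tokens is another example.

**Theorem 2.** *Consider two directed hypergraphs with at most $n$ nodes, readouts of rank at most $r$, and an analytic family of heads. Let $\ell,r\ge1$ and let $H$ be an integer with*

$$H\ge\min\{\ell,\lfloor\log_2(2rn)\rfloor\}.\tag{3}$$

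*Suppose that some linear network of depth at most $\ell$, built from any number of these heads, separates the hypergraphs. Then almost every bank of $H$ heads admits a tied network of depth at most $\ell$ that separates them.*

Thus $\lfloor\log_2n\rfloor+1$ heads suffice for node or pooled outputs, and $\lfloor2\log_2n\rfloor+1$ suffice for every readout.

**Comparison with general sheaves.** If the coefficients and charge of a head are free parameters, the same bound applies against non-diagonal sheaves.

**Theorem 3.** *Consider two typed graphs with at most $n$ nodes and readouts of rank at most $r$. Let $H$ satisfy Eq. 3. Suppose that a linear network of depth at most $\ell$, using the operators $Q$ or $L$ of arbitrary typed sheaves, separates them. Then each of the following admits a separating tied network of depth at most $\ell$:*

**(1)** *almost every bank of $H$ typed heads;*

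**(2)** *the operator $Q$ of almost every zero-charge typed sheaf with block-diagonal restriction maps of prescribed block sizes $d_j$, provided $\sum_j\lfloor d_j/2\rfloor^2\ge H$. In particular, one full sheaf of stalk dimension $2\lceil\sqrt H\rceil$ suffices.*

*Part (1) also holds for the operators $Q$ on directed hypergraphs with typed incidences, where the type includes the role, if each head has a free complex coefficient for every incidence type.*

For a fixed type set and the trace readout, there are only finitely many pairs with at most $n$ nodes. One random bank therefore works for all of them with probability one.

**One change of basis for all sheaves.** The trace readout gives a statement about the operators themselves.

**Corollary 3.** *For two typed graphs $G,G'$ on $n$ nodes and almost every bank of $\lfloor2\log_2n\rfloor+1$ typed heads, the following are equivalent:*

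**(1)** *one unitary matrix conjugates each head of the bank on $G$ to the same head on $G'$;*

**(2)** *one unitary matrix $U$ satisfies $UE_j(G)U^*=E_j(G')$ for every $j$.*

*In this case $U\otimes I_d$ conjugates the operators $Q$ and $L$ of every typed sheaf, for every stalk dimension $d$ and charge.*

**Normalization and hidden states.** The *profile* of a node lists its in-degree and out-degree in each type. A typing of two graphs is *stable* if the type of an arc determines its features, and the features and profiles of both endpoints. Color refinement on the disjoint union produces a stable typing.

**Proposition 1.** *Suppose that the typing is stable and there are no isolated nodes.*

**(1)** *The networks being matched in Theorem 3(1–2) may use normalized operators. For fixed $\varepsilon>0$, the bank or sheaf in those statements and in Corollary 3 may be normalized as well.*

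**(2)** *Consider a possibly nonlinear network built from sheaf propagation, shared nodewise maps and normalization by node averages. Suppose its restriction maps are computed from arc features and the current states of the endpoints. If Corollary 3(2) holds, then $U\otimes I_d$ conjugates the sheaf operator generated at every layer.*

## 5 MATCHING LOWER BOUNDS

The *size* of a collection of sheaves with stalk dimensions $d_j$ is its number of stream blocks, $\sum_jd_j^2$. A bank of $H$ heads has size $H$. A collection is *blind* to a pair of hypergraphs if one unitary matrix conjugates all the stream blocks of its operators $Q$ from the first hypergraph to the second. In that case, no linear network built from these operators separates the pair in trace, at any depth.

**Theorem 4.** *Let $k\ge1$.*

**(1)** *There are two typed graphs on $10\cdot2^k$ nodes, without parallel or opposite arcs, to which every collection of typed sheaves of size at most $2k$ is blind. A linear network of depth $2k+1$ separates them in trace.*

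**(2)** *The same holds for two directed hypergraphs on $10\cdot2^k+2k+1$ nodes that have only node features, for sheaves generated from the features and roles within each hyperedge. The separating heads can be taken from SheaFormer's bilinear generator, with individual charges.*

**(3)** *There are a typed graph on $2^{k+1}$ nodes, an input signal and two output nodes that a linear network of depth $k$ separates. No linear network built from typed sheaves of total size less than $k$ separates them.*

Let $H_*(n,\ell)$ be the least positive integer with the following property. Whenever a linear network of depth at most $\ell$ separates two typed graphs with at most $n$ nodes in trace, so does some tied network with that many heads. The type set is unrestricted, and the tied network may have any depth. Define $d_*(n,\ell)$ in the same way for the stalk dimension of one full sheaf.

**Corollary 4.** *For $n\ge2$, $\ell\ge1$ and $\mu=\min\{\ell,2\log_2n\}$,*

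$$\mu-8\le H_*(n,\ell)\le\mu+1,\qquad \sqrt{\max\{1,\mu-8\}}\le d_*(n,\ell)\le2\big\lceil\sqrt{\mu+1}\big\rceil.$$

## 6 CONCLUSIONS

For linear diffusion on typed graphs, non-diagonal and layer-specific sheaves separate no more than one random bank of about $2\log_2n$ heads. Below that size, the count of stream blocks is a real obstruction. Coupling the streams reduces the necessary stalk dimension from $\Theta(\log n)$ to $\Theta(\sqrt{\log n})$.

These results concern exact separation and give no numerical margin or training guarantee. The lower bounds use arc features or hyperedges, and they do not cover networks that apply pointwise nonlinearities to individualized signals. The bank is also used jointly, through products of its heads. We do not determine the stalk dimension needed when only the eigenvalues of a single operator are available.

## A PROOFS

We use two standard facts. A real-analytic function on a connected open set either vanishes identically or is nonzero almost everywhere. The Specht–Wiegmann theorem states that two finite tuples of complex $n\times n$ matrices are simultaneously unitarily similar if and only if every word in the matrices and their adjoints has the same trace on both tuples (Wiegmann, 1961).

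### A.1 Products with few distinct factors

*Proof of Lemma 1.* We use induction on $k$. For $k=0$, the set consists of the empty word, and one pair of empty words suffices. Let $k\ge1$.

*Restriction to a minimal window.* Choose a minimal interval of positions on which every word of $\mathcal W$ contains every letter. Let $\mathcal V$ be the set of restrictions of the words to this interval. It satisfies the hypotheses of the lemma.

It suffices to construct the pairs for $\mathcal V$. Indeed, given such pairs $(x_i,y_i)$, extend $x_iy_i$ to a word $p_ix_iy_is_i\in\mathcal W$, with $p_i$ before the interval and $s_i$ after it. All the $p_i$ have the same length, as do all the $s_i$. Hence $p_ix_iy_js_j\in\mathcal W$ implies $x_iy_j\in\mathcal V$, and the pairs $(p_ix_i,y_is_i)$ work for $\mathcal W$.

*Two smaller instances.* By minimality, deleting the last position leaves some word of $\mathcal V$ with a letter missing. In that word, the last letter occurs only once. Likewise, in some word of $\mathcal V$ the first letter occurs only once. Fix a letter $z$. By permutation invariance, both sets

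$$\mathcal V_1=\{w: w\text{ avoids }z,\ wz\in\mathcal V\},\qquad \mathcal V_2=\{w:w\text{ avoids }z,\ zw\in\mathcal V\}$$

are nonempty. Both satisfy the hypotheses over the remaining $k-1$ letters. Induction gives $2^{k-1}$ pairs $(x_i,y_i)$ for $\mathcal V_1$ and $2^{k-1}$ pairs $(x'_i,y'_i)$ for $\mathcal V_2$, all avoiding $z$.

*Combining the instances.* List first the pairs $(x_i,y_iz)$ and then the pairs $(zx'_i,y'_i)$. Within each half, the required conditions follow from the definition of $\mathcal V_1$ or $\mathcal V_2$. A prefix from the first half followed by a suffix from the second is $x_iy'_j$. This word avoids $z$, so it does not belong to $\mathcal V$. The list has $2^k$ pairs. □

*Proof of Theorem 1.* If $\lambda=0$, take $k=0$. Otherwise, let $k$ be least such that

$$g_w(\theta_1,\dots,\theta_k)=f_\lambda(\theta_{w_1},\dots,\theta_{w_\lambda})$$

is not identically zero for some $w\in[k]^\lambda$. Clearly $k\le\lambda$, and every nonzero $g_w$ is nonzero almost everywhere. It remains to prove $2^k\le N$.

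The set $\mathcal W=\{w\in[k]^\lambda:g_w\not\equiv0\}$ is invariant under permutations of the letters. By minimality of $k$, each of its words contains every letter. Since $\mathcal W$ is finite, we can fix $\theta_1,\dots,\theta_k$ so that $g_w\ne0$ for all $w\in\mathcal W$. For a word $x$, let $M_x$ be the corresponding product of the matrices $M(\theta_c)$.

Take the pairs of Lemma 1 and form the $2^k\times2^k$ matrix

$$C_{ij}=(u^\top M_{x_i})(M_{y_j}v).$$

This factorization gives $\operatorname{rank}C\le N$. All diagonal entries are nonzero.

Order the indices by increasing $|x_i|$, breaking ties by their original order, and suppose that $i$ precedes $j$.

- If $|x_i|<|x_j|$, then $|x_iy_j|<\lambda$. Hence $C_{ij}=0$ by minimality of $\lambda$.
- If $|x_i|=|x_j|$, then $x_iy_j$ has length $\lambda$ and lies outside $\mathcal W$. Again $C_{ij}=0$.

Thus $C$ is triangular in this order, and its rank is $2^k$. □

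The sharpness statements use the following elementary fact about Clifford algebras. Write $\gamma(z)=\sum_az_a\gamma_a$, and let $\gamma_S$ be the product of the $\gamma_a$, $a\in S$, in increasing order.

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_m$ anticommute pairwise and have squares $\pm1$. Fix $c_i\in\mathbb C$ and $z_i\in\mathbb C^m$ for $1\le i\le j$. For $\sigma=\pm1$, every word in the elements $c_i+\sigma\gamma(z_i)$ equals*

$$\sum_{|S|\le j}b_S\,\sigma^{|S|}\gamma_S,$$

*with coefficients $b_S$ independent of $\sigma$.*

*Proof.* The element $\gamma(z)\gamma(z')+\gamma(z')\gamma(z)$ is a scalar. We can therefore reorder factors and remove repetitions, expressing the word as a combination of products of at most $j$ factors $\sigma\gamma(z_i)$. Expand these products in the generators. Every relation used is unchanged when all $\gamma_a$ are replaced by $-\gamma_a$. □

For $m=2k+1$, put $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. For $1\le i\le k$, define

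$$
\begin{aligned}
\gamma_{2i-1}&=Z^{\otimes(i-1)}\otimes X\otimes I_2^{\otimes(k-i)},\\
\gamma_{2i}&=Z^{\otimes(i-1)}\otimes XZ\otimes I_2^{\otimes(k-i)},\qquad \gamma_m=Z^{\otimes k}.
\end{aligned}\tag{4}
$$

These are pairwise anticommuting signed permutation matrices with $\gamma_a^\top=\gamma_a^{-1}=\pm\gamma_a$. They satisfy

$$\gamma_1\cdots\gamma_m=I,\qquad\operatorname{tr}\gamma_S=0\quad(0<|S|<m).\tag{5}$$

The first identity follows by multiplying consecutive pairs. For the second, $\gamma_S$ anticommutes with $\gamma_a$, where we choose $a\in S$ if $|S|$ is even and $a\notin S$ if $|S|$ is odd.

*Proof of Corollary 1.* Let $(Y_a)$ and $(Y'_a)$ be the tuples. Some word has different traces on them. Apply Theorem 1 to

$$M(\theta)=\Big(I_n\otimes\sum_a\theta_aY_a\Big)\oplus\Big(I_n\otimes\sum_a\theta_aY'_a\Big),$$

with $v=(\iota,\iota)$, $u=(\iota,-\iota)$ and $\iota=\sum_ie_i\otimes e_i$. Then $f_t$ is the difference of the traces of the two products, and $N=2n^2$. Since $\lfloor\log_2N\rfloor=K$, the first claim follows.

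For $n=2^k$, compare $(\gamma_a)$ with $(-\gamma_a)$ from Eq. 4. The product of all generators has traces $n$ and $-n$. By Lemma 2 and Eq. 5, every word in any $2k=K-1$ linear combinations has equal traces on the two tuples. □

*Proof of Corollary 2.* Let $M(\theta)$ be the weighted adjacency matrix of the program, with every column variable replaced by $\theta$. Let $u,v$ indicate the initial and final nodes. Because the program is layered, the only nonzero $f_t$ is the computed polynomial. It vanishes whenever its columns take fewer than $k$ distinct values, since all $k\times k$ minors then vanish. Theorem 1 gives $k\le\log_2N$. □

### A.2 Upper bounds

*Proof of Theorem 2.* Each stream block of the given network is a polynomial of degree at most $\ell$ in heads. Hence some product of at most $\ell$ heads has different readouts on the two hypergraphs.

Write $R=\sum_{j=1}^rx_jy_j^\top$ and $R'=\sum_{j=1}^rx'_jy_j'^\top$, and set

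$$M(\theta)=\big(I_r\otimes Q_G(\theta)\big)\oplus\big(I_r\otimes Q_{G'}(\theta)\big).$$

Let $v$ stack the vectors $x_j,x'_j$, and let $u$ stack the vectors $y_j,-y'_j$. Then $f_t$ is the difference of the readouts of a product of $t$ heads. Moreover, $N\le2rn$ and $\lambda\le\ell$.

Theorem 1 gives a word $Q^{p_\lambda}\cdots Q^{p_1}$ in at most $H$ heads whose readouts differ for almost every bank. If $\lambda=0$, the depth-zero network suffices. Otherwise take $W_1=I$ and $W_t=e_{p_t}e_{p_{t-1}}^\top$ for $t\ge2$ in Eq. 2. The block $T^{p_\lambda p_1}$ is then exactly this word. □

*Proof of Theorem 3.* By Eq. 1, some word of length at most $\ell$ in the matrices $E_j$ has different readouts.

**(1)** For a head with scalar restriction maps $f_a^\pm$, the coefficients in Eq. 1 are

$$(f_a^+)^2,\qquad(f_a^-)^2,\qquad\omega f_a^+f_a^-,\qquad\bar\omega f_a^+f_a^-.$$

Over all types $a$, these are linearly independent functions of the parameters $(f,q)$. Their vectors of values therefore span the whole coefficient space. Consequently each $E_j$ is a finite linear combination of heads, with the same combination on both graphs. Expanding the separating word gives a separating product of at most $\ell$ heads, and Theorem 2 applies.

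**(2)** Apply the argument for Theorem 2 to the family $\theta\mapsto\sum_j\theta_jE_j$ with real coefficients. It gives a separating word of length at most $\ell$ in at most $H$ real linear combinations of the $E_j$. We realize these combinations as stream blocks.

Within a block of size $d_j$, put $b=\lfloor d_j/2\rfloor$ and use its first $2b$ coordinates, setting any remaining row and column to zero. Write $F_a^\pm=[P_a^\pm\ \ S_a^\pm]$ with $P_a^\pm,S_a^\pm\in\mathbb R^{2b\times b}$. For $p,s\le b$, the four type-$a$ coefficients of $2Q^{p,b+s}$ are the $(p,s)$ entries of the four $b\times b$ blocks of

$$[P_a^+\ \ P_a^-]^\top[S_a^+\ \ S_a^-].$$

Taking $[P_a^+\ \ P_a^-]=I_{2b}$ makes this matrix arbitrary. Thus $b^2$ stream blocks can be prescribed independently as real linear combinations of the $E_j$. Over all diagonal blocks, at least $H$ can be prescribed.

Choosing the $W_t$ to be matrix units forms any desired product of stream blocks, so some sheaf of the stated form separates the graphs. For these $W_t$, the difference of readouts is a nonzero polynomial in the restriction maps. It is therefore nonzero almost everywhere.

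**Hypergraphs.** Let $(B_\tau)_{ei}=|e|^{-1/2}$ if the incidence $i\triangleleft e$ has type $\tau$, and zero otherwise. Every stream block of $Q$ is a linear combination of the matrices $B_\tau^\top B_{\tau'}$. A head has coefficients $\overline{f_\tau}f_{\tau'}$, which are linearly independent functions of the complex parameters. The proof of (1) applies unchanged. □

*Proof of Corollary 3.* Statement (2) implies (1) and the final assertion by Eq. 1.

Conversely, choose a bank outside the null sets of Theorem 3(1) for all $\ell$, with the trace readout and $r=n$. If (1) holds, no tied network using this bank separates the graphs. By Theorem 3, no product of typed heads separates them. Since heads span the $E_j$, every word in the $E_j$ has equal traces on the two graphs. This list is closed under adjoints, so the Specht–Wiegmann theorem gives (2). □

*Proof of Proposition 1.* Discard any types that occur in neither graph.

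**(1)** The degree block $D_i$ depends only on the profile of $i$. By stability, the maps

$$\widetilde F_{i\triangleleft e}=F_{i\triangleleft e}(D_i+\varepsilon I)^{-1/2}$$

therefore form a typed sheaf, the same on both graphs. Its operator $Q$ is the normalized operator of $F$. This proves the first assertion.

For $\varepsilon>0$, the map $F\mapsto\widetilde F$ is analytic and preserves any prescribed block-diagonal form. Its derivative at zero is $\varepsilon^{-1/2}$ times the identity. Its Jacobian determinant is thus nonzero almost everywhere, so preimages of null sets are null. The statements about almost every sheaf or bank transfer through this map.

**(2)** The traces of $\Delta_a^\pm$ agree on the two graphs. If a profile contains the incidence type $(a,\pm)$ with multiplicity $c>0$, then by stability the number of nodes with that profile is $\operatorname{tr}\Delta_a^\pm/c$. Hence each profile occurs equally often in both graphs.

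We claim that at every layer the state of a node is a function of its profile, with the same function on both graphs. This holds for the inputs, because nodes with the same profile share an incidence type. If it holds at one layer, then the generated restriction maps depend only on the arc type and the role. The propagated state is a sum of terms depending on these data, with multiplicities given by the profile. Shared nodewise maps preserve the claim. So does normalization by node averages, since the profile counts agree.

Every layer therefore uses the same typed sheaf on both graphs. The conclusion follows from Eq. 1 and part (1). □

### A.3 Lower bounds

*Proof of Theorem 4.* **(1)** Let $m=2k+1$ and use the matrices of Eq. 4. Put $s_a=1$ for odd $a$ and $s_a=2$ for even $a$. For $\sigma=\pm1$, the graph $G_\sigma$ has nodes and type-$a$ arcs

$$(x,t)\in\{\pm e_1,\dots,\pm e_{2^k}\}\times\mathbb Z_5,\qquad (x,t)\longrightarrow(\sigma\gamma_ax,\ t+s_a).$$

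There are no loops or opposite arcs, since neither $s_a$ nor $s_a+s_b$ vanishes modulo $5$. Parallel arcs would require two types of equal parity. Such generators flip different tensor coordinates, with $\gamma_m$ flipping none, so there are no parallel arcs.

Each $P_a=A_a^\top$ is a permutation matrix, and $\Delta_a^\pm=I$. Decompose the node space by parity under $x\mapsto-x$ and by characters of $\mathbb Z_5$. The resulting ten subspaces are invariant and do not depend on $\sigma$. On the subspaces associated with a fifth root of unity $\zeta$, the matrix $P_a$ acts as

$$\zeta^{s_a}|\gamma_a|\quad\text{on the even part},\qquad \sigma\zeta^{s_a}\gamma_a\quad\text{on the odd part},$$

where $|\gamma_a|$ is the entrywise absolute value.

Consider a collection of size at most $2k$. On the even parts, its stream blocks are independent of $\sigma$. On each odd part, Eq. 1 and $\gamma_a^\top=\pm\gamma_a$ show that they are at most $2k$ elements of the form $c+\sigma\gamma(z)$. By Lemma 2 and Eq. 5, the trace of every word in them is independent of $\sigma$. The stream blocks are closed under adjoints, since $(Q^{ps})^*=Q^{sp}$. The Specht–Wiegmann theorem shows that the collection is blind.

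To separate the graphs, choose signs $\eta_a$ with $\sum_a\eta_as_a\equiv0\pmod5$. For $k=1$, use $1-2+1$. For $k=2$, use $1+2+1+2-1$. Increasing $k$ by two adds two ones and two twos, which can be cancelled in pairs.

The permutation $P_1^{\eta_1}\cdots P_m^{\eta_m}$ fixes $t$. By Eq. 5 and the oddness of $m$, it fixes $x$ on one graph and sends $x$ to $-x$ on the other. Its traces are therefore $10\cdot2^k$ and $0$. Since $P_a^{-1}=A_a$, this is a word of length $m$ in the $E_j$. Expanding it in heads gives a separating network of depth $m$.

**(2)** Add a hub node $h_a$ for each type. Replace each type-$a$ arc $i\to j$ by a hyperedge with source $i$ and targets $j,h_a$. Give all original nodes the feature $e_0\in\mathbb R^{m+1}$, and give $h_a$ the feature $e_a$.

A generated restriction map depends only on $a$ and on which of the three positions its node occupies. Every stream block is thus a linear combination of $I,A_a,A_a^\top$ on the original nodes, and of

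$$\mathbf 1e_{h_a}^\top,\qquad e_{h_a}\mathbf 1^\top,\qquad e_{h_a}e_{h_a}^\top,$$

where $\mathbf 1$ is the indicator of the original nodes. These additional matrices are independent of $\sigma$, annihilate the odd parts, and have ranges orthogonal to them. The proof of blindness in (1) applies.

SheaFormer's coefficient is a bilinear form in the feature of a node and the source and target contexts of its hyperedge. Here the target context is half the sum of the features of the targets other than that node. Choose the rank-one form that takes twice the product of feature coordinate $0$ and target-context coordinate $a$. It gives coefficient $1$ to the two original nodes of each type-$a$ hyperedge, and $0$ to all other incidences.

The resulting head is $(2I+\omega A_a+\bar\omega A_a^\top)/3$ on the original nodes and zero on the hubs. As the charge varies, the span of these heads contains $A_a$ and $A_a^\top$. Expanding the word from (1) gives a separating network of depth $m$.

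**(3)** Take the Clifford algebra with anticommuting generators $\gamma_1,\dots,\gamma_k$, relations $\gamma_a^2=-1$, and basis $(\gamma_S)$. The nodes are the $2^{k+1}$ elements $\pm\gamma_S$. Put a type-$a$ arc from $\gamma_ag$ to $g$, so that $A_ae_g=e_{\gamma_ag}$. The input is the indicator of the identity. The two output nodes are $\pm\gamma_{[k]}$. The word $A_1\cdots A_k$ separates them, and hence so does a product of $k$ heads.

Under the linear map $e_g\mapsto g$, the operators $A_a$, $A_a^\top$ and $\Delta_a^\pm$ become left multiplication by $\gamma_a$, $-\gamma_a$ and $1$. Every stream block therefore becomes multiplication by some $c+\gamma(z)$. The difference of the two node outputs becomes the coefficient of $\gamma_{[k]}$. By Lemma 2, this coefficient vanishes for every word in fewer than $k$ stream blocks. □

*Proof of Corollary 4.* The upper bounds follow from Theorem 3 with $r=n$.

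For the lower bounds, put

$$k=\min\{\lfloor(\ell-1)/2\rfloor,\ \lfloor\log_2(n/10)\rfloor\}.$$

If $k\le0$, then $\ell\le2$ or $n<20$. In either case $\mu-8<1$, and there is nothing to prove. Otherwise Theorem 4(1) shows that both $H_*(n,\ell)$ and $d_*(n,\ell)^2$ are at least

$$2k+1\ \ge\ \min\{\ell-1,\ 2\log_2(n/10)-1\}\ \ge\ \mu-8.\qquad\square$$
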